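# Two Thirds of the Hops: Nearly Tight Limits of Cut-Based Leakage Estimation in Social Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To build a circle of trust, one must bound the probability that a message reaches an unwanted target within $\delta$ hops. Dinh, Shen and Thai proposed to replace sampling by a bound computed from disjoint cuts. We determine how far this approach can be improved, for every fixed $\delta\ge3$, in networks with $n$ users and independent edges.

Say that an upper bound has *margin* $\alpha$ if it is at most $1/2$ whenever the true leakage is at most $1/(2\alpha)$. The best choice of disjoint cuts has margin $\Theta(n^{\delta-1})$. We give a deterministic algorithm that combines cuts in a read-once formula and has margin $O(n^{r-1})$, where $r=\lfloor(2\delta+1)/3\rfloor$. Our main lower bound shows that this is optimal, up to a factor $O(\log^r n)$, among all polynomial-size decomposable circuits (DNNFs) that certify the absence of a leak.

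Insisting on such a certificate can cost a factor $\Omega(\sqrt n/\log n)$ in visibility for three hops, and all visibility for four. Finally, for $\delta\ge4$, every deterministic estimator with polylogarithmically many passes over the edges and near-linear memory has margin $n^{\Omega(\delta)}$. No complexity assumptions are used.

**Keywords:** Circle of trust, network reliability, cutsets, knowledge compilation, lower bounds

## 1. INTRODUCTION

A post on a social network can travel well beyond the friends it was meant for. In the *Maximum Circle of Trust* (MCT) problem of Dinh, Shen and Thai [11], a source chooses which friends receive a message. The goal is to maximize visibility while keeping the probability of reaching each unwanted target below a threshold. Beyond two hops this probability is #P-hard to compute, and sampling it repeatedly is slow. The fast methods of [11] therefore use an upper bound obtained from disjoint cuts. This bound did well in experiments, but no guarantee was given for it.

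Suppose that Dana wants to keep a post from Eve and accepts a risk of one half. Her platform approves a circle only if its bound shows that the risk is met. How safe must the circle really be before she can count on approval? The platform could choose better cuts, let them overlap, nest them, or branch on the states of some edges. How much would that help?

For disjoint cuts, the true risk must be of order $n^{1-\delta}$. We show that the best combination of these refinements replaces $\delta$ in this exponent by exactly
$$r=\left\lfloor\frac{2\delta+1}{3}\right\rfloor .$$
Our contributions, for fixed $\delta\ge 3$ and threshold $1/2$, are as follows.

- We give a deterministic cut-based estimator with margin $O(n^{r-1})$ (Theorem 1). The best disjoint cuts have margin $\Theta(n^{\delta-1})$ (Theorems 1 and 2).
- We prove that DNNF certificates of size $S$ have margin $\Omega(n^{r-1}/\log^r(Sn))$, however much time is spent on finding them (Theorem 3). All users other than the source and target have bounded degree in the hard networks.
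- We measure the effect on MCT with one target, against the best circle of leakage at most $1/4$. For polynomial-size certificates and $\delta=3$, the worst-case loss in visibility is $\sqrt n$ up to a logarithmic factor. For $\delta\ge4$ it is unbounded (Theorem 4).
- For $\delta\ge4$, we prove a margin of $n^{\Omega(\delta)}$ for all deterministic estimators with polylogarithmically many passes and near-linear memory, whether or not they use cuts (Theorem 5).

Section 2 defines the model. Section 3 presents the estimator and Section 4 the matching lower bound. Section 5 treats circles, and Section 6 treats estimators that do not use cuts. Related work and conclusions follow in Sections 7 and 8.

## 2. MODEL AND PROBLEM DEFINITION

### 2.1 Leakage Model

We use the setting of the non-sampling method in [11, Section 4.1.2]. A network is a directed graph with $n$ vertices, $m$ edges, a source $s$ and a target $t$. Each edge $e$ is independently *open* with its combined sharing–mentioning probability $q_e>0$, and is otherwise *closed*. A *leakage path* is an $s$–$t$ path with at most $\delta$ edges. The *leakage* $\ell$ is the probability that some leakage path is open.

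Choosing a circle $C$ of out-neighbors of $s$, with $t\notin C$, deletes all other edges out of $s$. The *visibility* of $C$ is $\sum_{u\in C}q_{su}$. Except in Section 5, the circle is fixed. Hidden constants depend only on $\delta$.

In our hard networks, the edges out of $s$ can be read as sharing edges and all others as pure mentioning edges. The lower bounds therefore also hold under the Facebook and Google+ rules of [11].

### 2.2 Cut Certificates

A *configuration* gives the state of every edge with $q_e<1$. We regard these states as Boolean variables. A *DNNF* [8] is a circuit built from literals, constants and binary AND and OR gates, in which the two inputs of each AND gate mention disjoint sets of variables. Its size is its number of gates.

A *cut certificate* is a DNNF $F$ that accepts no configuration with an open leakage path. It yields the bound
$$\ell\le 1-\Pr[F].$$

A *pseudo-cutset* [11] is a set of edges meeting every leakage path. The statement "one of these pseudo-cutsets is entirely closed" is a cut certificate, and the bound of [11] is the case of disjoint pseudo-cutsets. The definition also covers overlapping cuts, read-once formulas, truncated decision trees and ordered decision diagrams. Our lower bounds let the estimator evaluate $\Pr[F]$ for free.

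### 2.3 Problem Definition

**Problem 1 (Safety margin).** *An estimator returns a number $\hat\ell\ge\ell$ for every network. It has margin $\alpha\ge1$ on $n$-vertex networks if $\ell\le1/(2\alpha)$ implies $\hat\ell\le1/2$. Find the smallest margin attainable by a given class of estimators.*

The breadth-first cuts chosen in [11] have no finite margin. Take two disjoint two-edge paths with probabilities $(1,\varepsilon)$ and $(\varepsilon,1)$. Then $\ell\le2\varepsilon$, but each layer contains an edge that is always open, so $\hat\ell=1$.

## 3. A BETTER CUT-BASED ESTIMATOR

A path through a vertex $c$ is blocked if either its edge into $c$ or its edge out of $c$ is closed. A single cut must commit to one of the two sides in advance. Our certificate allows either side at every third level of the network.

### 3.1 The Algorithm

Put $w_e=\min\{-\ln(1-q_e),\,2n\}$. For a set $A$ of edges, write $w(A)=\sum_{e\in A}w_e$ and $w^A=\prod_{e\in A}w_e$.

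The algorithm maintains a measure $\nu$ on leakage paths, with total mass $|\nu|$. The *load* of an edge is the mass of the paths containing it. In each round, the algorithm assigns levels $h(v)$ and inflows $x_v$, using the discount
$$\pi_i(u)=\begin{cases}\min\{1,x_u\}&\text{if } i\equiv2\pmod 3\text{ and }h(u)=i-1,\\ 1&\text{otherwise.}\end{cases}$$

```
Input : a network and a budget 0 < W ≤ n
Output: a cut certificate F, or FAIL
1  θ ← W/n;  θ_t ← W;  θ_v ← θ for v ≠ t;  ν ← 0;  K ← ∅
2  while |ν| < W do
3      h(s) ← 0;  h(v) ← δ+1 for all v ≠ s
4      for i = 1 to δ, and each v with h(v) = δ+1, do
5          σ_i(v) ← sum of π_i(u)·w_uv over (u,v) ∉ K with h(u) < i
6          if σ_i(v) ≥ θ_v then h(v) ← i and x_v ← σ_i(v)
7      if h(t) = δ+1 then return F
8      add to ν the largest multiple of the law of P that keeps
           |ν| ≤ W and the load of every edge e at most w_e
9      K ← the set of edges e with load w_e
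10 return FAIL
```
**Algorithm 1: Cut certificate construction**

*The random path $P$* in line 8 is generated backwards from $t$. At a vertex $v$ of level $i$, it chooses an edge $(u,v)\notin K$ with $h(u)<i$ with probability
$$\kappa(u,v)=\pi_i(u)w_{uv}/x_v .$$
Levels strictly decrease, so the walk reaches $s$ within $\delta$ steps.

*The formula $F$* in line 7 is defined as follows. A *center* is a vertex $c$ with $h(c)\le\delta$ and $h(c)\equiv1\pmod3$. A *jump* is an edge $(u,v)\notin K$ with $h(v)\ge h(u)+2$. It is *soft* if $u$ is a center and $h(v)=h(u)+2$, and *hard* otherwise.

For a center $c$, let $I_c$ consist of the edges outside $K$ that enter $c$ from level $h(c)-1$. Let $O_c$ consist of the soft jumps leaving $c$. Then
$$F=(K\text{ and all hard jumps are closed})\ \wedge\bigwedge_{c}\,(I_c\text{ is closed}\ \vee\ O_c\text{ is closed}).$$

Only the loads and $|\nu|$ need to be stored, and one backward sweep computes all the probabilities $\Pr[e\in P]$. Every round but the last enlarges $K$. Given the weights, the algorithm thus uses $O(m(m+n))$ arithmetic operations.

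### 3.2 Analysis

**Lemma 1.** *The returned formula is a read-once cut certificate with $\Pr[F]\ge e^{-(\delta+4)W}$.*

*Proof.* The edge sets appearing in $F$ are pairwise disjoint, so $F$ is read-once.

Suppose that $F$ holds and $s=v_0,v_1,\dots$ is an open path. We show by induction that $h(v_i)\le i$. The step is clear unless $(v_{i-1},v_i)$ is a jump. In that case the jump is soft, $c=v_{i-1}\ne s$ is a center, and $I_c$ is closed.

The open edge $(v_{i-2},c)$ is then neither in $K\cup I_c$ nor a hard jump. It is not a soft jump either, since those end at levels divisible by 3. Hence $h(c)\le h(v_{i-2})\le i-2$, and $h(v_i)\le i$. As $h(t)=\delta+1$, no leakage path is open.

We now bound $\Pr[F]$. The loads sum to at most $\delta W$, so $w(K)\le\delta W$.

Every hard jump into $v$ passes over a level that is not 2 modulo 3. Let $i$ be the largest such level below $h(v)$. All hard jumps into $v$ count with full weight in $\sigma_i(v)<\theta_v$. Thus the hard jumps have total weight at most $\sum_v\theta_v\le2W$.

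A soft jump $(c,v)$ contributes $\min\{1,x_c\}w_{cv}$ to $\sigma_{h(v)-1}(v)<\theta_v$. Therefore
$$\sum_c\min\{1,x_c\}\,w(O_c)\le2W .$$

Since $\min\{1,x_c\}\ge\theta$, every jump has weight at most $n$. So does every edge of $K$. Each of these edges is therefore closed with probability exactly $e^{-w_e}$.

The probability $a$ that $I_c$ contains an open edge is at most $\min\{1,x_c\}$. By convexity, the factor of $F$ belonging to $c$ holds with probability
$$1-a+ae^{-w(O_c)}\ge e^{-a\,w(O_c)} .$$
Multiplying the independent factors proves the lemma. □

If the algorithm fails, it has found many paths with little overlap.

**Lemma 2.** *For every nonempty edge set $T$, we have $\nu\{P:P\supseteq T\}\le\delta\,\theta^{1-r}w^T$.*

*Proof.* Divide the positive integers into the blocks $\{1,2\},\{3\},\{4,5\},\{6\},\dots$. Exactly $r$ blocks meet $\{1,\dots,\delta\}$.

Fix a round in which $\Pr[P\supseteq T]>0$. Group the edges of $T$ by the block containing the level of their head. A group is either one edge $(u,v)$, with $\kappa(u,v)\le w_{uv}/\theta_v$, or two consecutive edges through a center $c$. In the second case,
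$$\kappa(u,c)\,\kappa(c,v)=\frac{w_{uc}}{x_c}\cdot\frac{\min\{1,x_c\}\,w_{cv}}{x_v}\le\frac{w_{uc}w_{cv}}{\theta_v}.$$
So each group costs only one threshold factor.

Let $e$ be the edge of $T$ closest to $t$. By the Markov property,
$$\Pr[P\supseteq T]\le\Pr[e\in P]\prod_{f\in T\setminus e}\kappa(f),\qquad \Pr[e\in P]\le\kappa(e).$$

If $T$ contains an edge into $t$, this gives $\Pr[P\supseteq T]\le w^T/(W\theta^{r-1})$. The rounds have total mass at most $W$, and the claim follows.

Otherwise the heads of $T\setminus e$ have levels at most $\delta-2$, so they miss the block containing $\delta$. Hence
$$\Pr[P\supseteq T]\le\theta^{1-r}\sum_{f\in T}\Pr[f\in P]\,w^{T\setminus f}.$$
Sum over the rounds, weighted by their masses. The load of $f$ is at most $w_f$ and $|T|\le\delta$, which gives the claim. □

We use Janson's inequality [13, Theorem 2.14] in the following form. Let $X=\sum_jc_jY_j$, where $c_j\ge0$ and $Y_j$ indicates that all edges of a nonempty set $A_j$ are open. Then
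$$\Pr[X=0]\le\exp\left(-\frac{(\mathbb EX)^2}{2\Delta}\right),\qquad \Delta=\sum_{(i,j):A_i\cap A_j\ne\emptyset}c_ic_j\,\mathbb E[Y_iY_j].$$
This weighted form follows from the unweighted one by repeating events, scaling and taking limits.

**Lemma 3.** *Suppose that a measure $\mu$ on leakage paths satisfies $\mu\{P:P\supseteq T\}\le w^T$ for all $T\ne\emptyset$. Then $1-\ell\le\exp(-|\mu|/2^{\delta+1})$.*

*Proof.* Replace each edge $e$ by $N$ parallel copies, each open with probability $y_e=1-e^{-w_e/N}$. This does not increase $\ell$. Lift $\mu$ to a measure $\tilde\mu$ by choosing a uniform copy of each edge independently. For a nonempty subset $T$ of a lifted path,
$$\tilde\mu\{Q:Q\supseteq T\}\le N^{-|T|}w^T=(1+o(1))\,y^T\qquad(N\to\infty).$$
Give the lifted path $P$ the coefficient $\tilde\mu(P)/y^P$. Then $\mathbb EX=|\mu|$ and
$$\Delta\le\sum_P\tilde\mu(P)\sum_{\emptyset\ne T\subseteq P}\frac{\tilde\mu\{Q:Q\supseteq T\}}{y^T}\le(1+o(1))\,2^\delta|\mu| .$$
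Apply Janson's inequality and let $N\to\infty$. □

**Theorem 1.** *For fixed $\delta\ge2$, Algorithm 1 gives an estimator with margin $O(n^{r-1})$ that uses read-once certificates. A variant that uses a single pseudo-cutset has margin $O(n^{\delta-1})$.*

*Proof.* Take $W=(\ln2)/(\delta+4)$. Report $1-\Pr[F]$ on success and 1 on failure. On success, the estimate is at most $1/2$ by Lemma 1.

On failure, $|\nu|=W$. By Lemma 2, we may apply Lemma 3 to $\mu=\theta^{r-1}\nu/\delta$. This gives
$$\ell\ge1-\exp\left(-\frac{W^r}{\delta\,2^{\delta+1}\,n^{r-1}}\right)=\Omega(n^{1-r}).$$

For the variant, set all discounts to 1, use no centers and call every jump hard. The same proofs apply with $\delta$ singleton blocks in place of the $r$ blocks. □

## 4. LOWER BOUNDS FOR CUT CERTIFICATES

### 4.1 Disjoint Pseudo-cutsets

**Theorem 2.** *For fixed $\delta\ge2$, every estimator that uses a family of disjoint pseudo-cutsets as its certificate has margin $\Omega(n^{\delta-1})$.*

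*Proof.* Take $N=\Theta(n)$ internally disjoint $s$–$t$ paths with $\delta$ edges each. Give every edge probability $p=\ln(4\delta)/N$. Then $\ell\le Np^\delta=O(n^{1-\delta})$.

Each pseudo-cutset has at least $N$ edges, so a disjoint family has at most $\delta$ members. The probability that one of them is closed is at most $\delta e^{-pN}=1/4$. □

### 4.2 From Circuits to Colorings

The next lemma is a many-part version of the exchange argument of Bova, Capelli, Mengel and Slivovsky [5]. Given a coloring of the variables, call a path *rainbow* if its variables have distinct colors. Edges of probability 1 carry no color.

**Lemma 4.** *Let $F$ be a nonconstant cut certificate of size $S$ on $m'$ variables. Let $U$ be a set of variables and let $b\ge1$. The accepted configurations can be covered by at most $(7Sm')^{|U|/b+1}$ classes, each of which has a coloring of the variables such that:*

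1. *every color appears on fewer than $2b$ variables of $U$;*
2. *the set $Z$ of edges closed in every member of the class meets every rainbow leakage path.*

*Proof.* First eliminate constants. Then pad with factors $x\vee\neg x$, so that both inputs of every OR gate mention the same variables and the output mentions all of them. At most $7Sm'$ gates result.

A *proof tree* contains the output, both inputs of each of its AND gates, and one input of each of its OR gates. It has exactly one leaf for each variable, so it specifies one accepted configuration. Every accepted configuration arises in this way.

Process a proof tree from the leaves upward. Mark a gate when its subtree has at least $b$ leaves from $U$ that are not in the subtree of a previously marked gate. Mark the output too. At most $|U|/b+1$ gates are marked. Color each variable by the nearest marked gate at or above its leaf. Since gates are binary, property 1 holds.

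For each set $\Sigma$ of gates that arises, form the class of configurations having a proof tree whose marked set is $\Sigma$. Two gates of a proof tree lie on a common branch exactly when they mention a common variable, and their order is then fixed by the circuit. So $\Sigma$ determines both the nesting of the marked gates and the coloring.

The part of a proof tree between a marked gate $g$ and the next marked gates below it contains exactly the literals of color $g$. Such parts can be taken from different trees with the same $\Sigma$ and joined into a proof tree. Thus $F$ accepts any configuration that agrees, on each color separately, with some member of the class.

Suppose that a rainbow leakage path avoids $Z$. For each of its variables, choose a member of the class in which that edge is open. Combining these members gives an accepted configuration in which the path is open, a contradiction. □

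### 4.3 The Hard Network

Let $\delta\ge3$, so that $r\ge2$. Checking the three residues of $\delta$ modulo 3 gives
$$r+\lfloor r/2\rfloor\le\delta. \tag{1}$$

Fix a small constant $\eta=\eta(\delta)>0$. For a suitable even constant $d$ and all large $N$, there is a simple $d$-regular graph $H$ on $N$ vertices whose random walk has all nontrivial eigenvalues in $[-\eta,\eta]$ [12].

The network has layers $V_1,\dots,V_{r-1}$, each a copy of $V(H)$, and two kinds of edges.

- *Forward edges* have probability $p\in(0,1)$. They go from $s$ to all of $V_1$, from $V_i$ to $V_{i+1}$ according to adjacency in $H$, and from all of $V_{r-1}$ to $t$.
- *Lateral edges* have probability 1. They form a copy of $H$, directed both ways, inside each layer.

Take $N=\lfloor(n-2)/(r-1)\rfloor$ and pad with isolated vertices. Every $s$–$t$ path has exactly $r$ forward edges, so
$$\ell\le N(2d)^\delta p^r. \tag{2}$$

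A lateral step makes the colors of two successive forward edges nearly independent. Taking one in every layer would need $2r-1$ hops, whereas (1) guarantees room for only $\lfloor r/2\rfloor$ lateral steps. These suffice if we place them after seeing the coloring.

**Lemma 5.** *Color the forward edges so that each color is used at most $\eta N$ times. Any set $Z$ of forward edges meeting all rainbow leakage paths has $|Z|\ge cN$, where $c=2^{-r^2-1}$.*

*Proof.* Write $\chi(e)$ for the color of $e$. Let $f_a(v)$ be the fraction of the forward edges out of $v$ that have color $a$, and put $\gamma=\sqrt{2\eta}$. A forward edge $e$ with tail $v$ is *heavy* if $f_{\chi(e)}(v)\ge\gamma$, and *light* otherwise. All edges out of $s$ are light.

For $J\subseteq\{1,\dots,r-1\}$, the *$J$-walk* starts at $s$ and follows uniformly random forward edges. On entering $V_i$ with $i\in J$, it first takes one uniformly random lateral edge. Let $e_1,\dots,e_r$ be its forward edges. Every inner vertex of the walk is uniform in its layer, and any given forward edge is used with probability at most $1/N$.

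Let $X$ and $Y$ be inner vertices of the walk, with $Y$ at least one step after $X$. The eigenvalue bound gives, for any functions $g$ and $g'$,
$$\big|\mathbb E[g(X)g'(Y)]-\mathbb Eg\,\mathbb Eg'\big|\le\eta\,\|g\|_2\|g'\|_2 , \tag{3}$$
where the norms refer to the uniform distribution.

Suppose further that $Y$ is the tail of $e_j$, and that functions $g_a\ge0$ satisfy $\sum_ag_a=1$. We have $\mathbb Ef_a(Y)\le\eta$ for every color $a$. Thus (3) and the Cauchy–Schwarz inequality give
$$\mathbb E\big[g_{\chi(e_j)}(X)\big]=\sum_a\mathbb E[g_a(X)f_a(Y)]\le2\eta. \tag{4}$$

We bound three ways in which a color can repeat.

(a) Let $i<j$, and suppose that $e_i$ and $e_j$ are not consecutive edges of the walk. Then $\Pr[\chi(e_i)=\chi(e_j)]\le2\eta$. This is (4) with $X$ the head of $e_i$ and $g_a(v)=\Pr[\chi(e_i)=a\mid X=v]$, by the Markov property.

(b) Let $i\notin J$. The probability that $e_{i+1}$ is light and has the color of $e_i$ is at most $\gamma$. This follows from the definition of light by conditioning on $e_i$.

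(c) Let $i\notin J$. The probability that $e_i$ is heavy and has the color of $e_{i+1}$ is at most $\gamma$. Indeed, this event requires $i\ge2$ and $f_{\chi(e_{i+1})}(X)\ge\gamma$, where $X$ is the tail of $e_i$. By (4) and Markov's inequality, its probability is at most $2\eta/\gamma=\gamma$.

The only case left is a light edge followed immediately by a heavy one. We choose $J$ to exclude it.

Some pattern $z\in\{\text{light},\text{heavy}\}^r$ is shown by the $\emptyset$-walk with probability at least $2^{-r}$. Let
$$J=\{i: z_i=\text{light},\ z_{i+1}=\text{heavy}\}.$$
This set contains no two consecutive integers, so $|J|\le\lfloor r/2\rfloor$. By (1), the $J$-walk is a leakage path.

Its lateral edges divide it into at most $r$ stretches. Each stretch has the same distribution as the corresponding stretch of the $\emptyset$-walk, so it agrees with $z$ with probability at least $2^{-r}$. Apply (3) across each lateral edge in turn. It follows that the whole $J$-walk shows $z$ with probability at least $2^{-r^2}-r\eta$.

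When it shows $z$, every repeated color falls under (a), (b) or (c). Hence the walk is rainbow with probability at least
$$2^{-r^2}-r\eta-r^2\eta-2r\gamma,$$
which is at least $c$ if $\eta$ is small enough. The walk meets $Z$ with probability at most $|Z|/N$, so $|Z|\ge cN$. □

**Theorem 3.** *Fix $\delta\ge3$. There is a constant $A$ such that, in the network above, every cut certificate of size at most $S$ satisfies*
$$\Pr[F]\le(Sn)^Ae^{-cNp}.$$
*Consequently, every estimator that uses cut certificates of size at most $S$ has margin $\Omega\big(n^{r-1}/\log^r(Sn)\big)$.*

*Proof.* A constant certificate must be false here, so assume that $F$ is nonconstant. Apply Lemma 4 with $U$ the set of forward edges and $b=\eta N/2$. Since $|U|\le rdN$, there are at most $(Sn)^A$ classes for a constant $A$. By Lemma 5, each class keeps at least $cN$ fixed forward edges closed. It therefore has probability at most $e^{-cNp}$.

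Now set $p=(A\ln(Sn)+1)/(cN)$. If $p\ge1$, the claimed margin is trivial. Otherwise every certificate reports at least $1-1/e>1/2$, while (2) gives $\ell=O(\log^r(Sn)/n^{r-1})$. □

For example, take $p$ to be a small constant times $n^{-1/r}$. The true leakage is then below 1%, but a cut certificate showing that it is below 99% needs $\exp(\Omega(n^{1-1/r}))$ gates.

## 5. CERTIFIED CIRCLES OF TRUST

A pessimistic bound might be harmless if removing a few friends always restored approval. We show that this is not so.

Consider one target. Call a circle *$S$-certified* if it has a cut certificate of size at most $S$ with $\Pr[F]\ge1/2$. Let OPT be the largest visibility of a circle whose true leakage is at most $1/4$.

**Theorem 4.**

1. *For $\delta=3$, some circle of visibility $\Omega(\mathrm{OPT}/\sqrt n)$ has a read-once certificate with $\Pr[F]\ge1/2$.*
2. *For $\delta=3$, every $S$ and all large $n$, there is a network with $\mathrm{OPT}>0$ in which every $S$-certified circle has visibility $O(\mathrm{OPT}\cdot\log(Sn)/\sqrt n)$.*
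3. *For $\delta\ge4$ and all large $n$, there is a network with $\mathrm{OPT}=1$ in which only the empty circle is $2^{c'\sqrt n}$-certified. Here $c'>0$ is a constant.*

*Proof.* (1) Let $C^*$ attain OPT and put $\beta=n^{-1/2}$. We may assume $n\ge16$. Call $u\in C^*$ *weak* if $q_{su}\le\beta$, and *strong* otherwise.

Suppose that the weak friends have total visibility $V\ge\mathrm{OPT}/2$. Note that $V\le\sqrt n$. Take all of them if $V\le1/2$, and otherwise take a subset of visibility between $1/4$ and $1/2$. The edges out of $s$ form the required cut.

Otherwise the strong friends have total visibility $V\ge\mathrm{OPT}/2$. For a circle $C$, let $F_C$ require the following for every in-neighbor $v$ of $t$: either $(v,t)$ is closed, or $v\notin C$ and all edges from $C$ to $v$ are closed. This formula is read-once. It holds exactly when there would be no leak even with all edges from $s$ to $C$ open.

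Let $u$ be the strong friend of largest visibility $a$. If $\beta V\le16a$, take the circle $\{u\}$. The certificate "$(s,u)$ is closed or $F_{\{u\}}$ holds" is exact, so it suffices.

If $\beta V>16a$, put each strong friend into $C$ independently with probability $\beta$. Since $\beta$ is below each of their sharing probabilities, the expectation of $1-\Pr[F_C]$ is at most the leakage of $C^*$. By Markov's inequality, $\Pr[F_C]\ge1/2$ with probability at least $1/2$. By Chebyshev's inequality, the visibility is below $\beta V/2$ with probability at most $4a/(\beta V)<1/4$. Some $C$ therefore meets both requirements.

(2) Use $N=\Theta(n)$ friends and $N$ intermediate users. Put
$$\Lambda=9\ln(14SN)+1,\qquad k=\lceil7\Lambda\sqrt N\rceil .$$
We may assume $4k\le N$, since otherwise the claim is trivial.

Join each friend to $D=\lceil5N/k\rceil$ independently chosen random intermediates. Because $4^N(3/4)^{kD}<1$, there is an outcome in which every $k$ friends have more than $3N/4$ neighbors. Fix it, and give these edges probability 1.

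Give each edge from $s$ to a friend probability $\Lambda/k$. Give each edge from an intermediate to $t$ probability $2\Lambda/N$. The circle of all friends has leakage at most
$$ND\cdot\frac\Lambda k\cdot\frac{2\Lambda}N\le\frac{12N\Lambda^2}{k^2}<\frac14 .$$

Now let $|C|\ge4k$. Apply Lemma 4 with $U$ the edges from $s$ to $C$ and $b=|C|/8$. There are at most $(14SN)^9$ classes. We claim that each has probability at most $e^{-\Lambda}$.

This is clear if $Z$ contains at least $|C|/4\ge k$ edges of $U$. Otherwise more than $3|C|/4$ edges of $U$ lie outside $Z$, and each color has fewer than $|C|/4$ of them. The colors can then be split into two groups, each containing at least $k$ of these edges.

More than $N/2$ intermediates $v$ are adjacent to friends from both groups. For each such $v$, one of the two resulting paths is rainbow, so $(v,t)\in Z$. This proves the claim.

Thus $\Pr[F]\le1/e$. Every $S$-certified circle contains fewer than $4k$ of the $N$ friends, all of whom have the same visibility.

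(3) Use the network of part 2 with $S=2^{c'\sqrt n}$, where $c'$ is small enough that $4k\le N$. Add a new source whose only friend is the old source, joined with probability 1. The only nonempty circle has leakage below $1/4$ and is not $S$-certified. □

## 6. ESTIMATORS WITHOUT CUTS

Not every deterministic bound comes from a cut certificate. One can, for example, add up the products of the edge probabilities over all $s$–$t$ walks of at most $\delta$ steps. This does well on the networks above. Each term is at most $\ell$, so its margin is $O(n^{\delta-1})$.

Both this bound and that of [11] use $O(\delta)$ passes over the edge list and store $O(n)$ numbers. We show that such resources force a margin of $n^{\Omega(\delta)}$. The proof applies the strong fooling set method of Chakrabarti and Kale [6].

**Theorem 5.** *Fix $\delta\ge4$ and let $g=\lfloor\delta/4\rfloor$. A deterministic estimator that makes $R$ passes over an arbitrarily ordered edge list, with $B\ge\log_2n$ bits of memory, has margin $\Omega\big((n^2/(RB))^{g/2}\big)$.*

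*Proof.* Set
$$N=\left\lfloor\frac{n-1}{4g}\right\rfloor,\quad M=\left\lfloor\frac N{6\sqrt{RB}}\right\rfloor,\quad\varepsilon=\frac1{8g},\quad\rho=\frac2{\varepsilon M},\quad L=\lceil\ln(1/\varepsilon)\rceil .$$
We may assume $M\ge2/\varepsilon$, since otherwise the claim is trivial. Take sets $U$ and $U'$ of sizes $\lfloor N/M\rfloor$ and $N$. Let $Q=U\times U'$, so that $|Q|\ge N^2/(2M)$.

Sets $X_1,\dots,X_M\subseteq Q$ define a four-hop gadget as follows.

- Its entry points to each $u\in U$ with probability $\min\{1,L/|U|\}$.
- Each $u\in U$ points to private vertices $u_1,\dots,u_M$ with probability 1.
- For each $(u,v)\in X_j$, the vertex $u_j$ points to $v$ with probability 1.
- Each $v\in U'$ points to the exit with probability $\min\{1,L/N\}$.

Connect $g$ copies of the gadget in series. List the fixed edges first, followed by $M$ segments, where segment $j$ holds the edges that depend on $X_j$.

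Call $X$ and $X'$ *$j$-equivalent* if the runs on $(X,\dots,X)$ and $(X',\dots,X')$ have the same memory contents at both ends of segment $j$ in every pass. There are at most $2^{2RB}$ classes for each $j$.

Draw $X$ by including each pair independently with probability $\rho$. For each $j$, the chance that the class of $X$ has probability below $2^{-2RB}/(4M)$ is at most $1/(4M)$. Also, $|X|\le2\rho|Q|$ with probability at least $1/2$. Since $4M\le2^B$, we can fix an $X$ with $|X|\le2\rho|Q|$ whose $M$ classes all have probability at least $2^{-3RB}$.

On the input $(X,\dots,X)$, each gadget is crossed with probability at most $2\rho L^2$. The leakage is therefore $O(M^{-g})$.

Now choose $X_1,\dots,X_M$ in turn, with $X_j$ being $j$-equivalent to $X$. Suppose that at least $\varepsilon|Q|$ pairs are still uncovered. By the Chernoff bound, a random set covers fewer than $|Q|/M$ of them with probability at most
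$$e^{-|Q|/(4M)}\le e^{-4.5RB}<2^{-3RB}.$$
Hence some permitted $X_j$ covers at least $|Q|/M$ new pairs. After $M$ steps, fewer than $\varepsilon|Q|$ pairs remain uncovered.

Consider a gadget on the input $(X_1,\dots,X_M)$. With probability at least $1-2\varepsilon$, it has an open first edge and an open last edge. A uniformly chosen such pair of edges gives a uniform element of $Q$. So the gadget is crossed with probability at least $1-3\varepsilon$, and the leakage is at least $1-3g\varepsilon=5/8$.

By induction over segments and passes, the estimator has the same memory contents at all segment boundaries on both inputs. It therefore reports at least $5/8$ on $(X,\dots,X)$, and its margin is $\Omega(M^g)$. □

In contrast, one simulation of the propagation takes $\delta$ passes and $O(n)$ bits. A constant number of simulations distinguishes $\ell\le1/4$ from $\ell\ge1/2$ with probability 99%.

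## 7. RELATED WORK

The MCT problem and the pseudo-cutset estimator are due to Dinh, Shen and Thai [11]. Bounds from disjoint cuts are classical in network reliability [7], and AboElFotoh and Colbourn [1] improved edge-packing bounds using series-parallel graphs. We know of no earlier determination of their worst-case quality as a function of the hop limit.

DNNFs were introduced by Darwiche [8]. Bova et al. [5], building on work of Razgon, proved exponential lower bounds for exact DNNFs of formulas defined by expanders. The exchange of proof trees and the set of always-closed edges in Lemma 4 come from their argument. Exact compilation lower bounds are also known for queries on probabilistic graphs [3] and, for deterministic DNNFs, for connectivity with paths of length three [15]. De Colnet and Mengel [9] proved lower bounds for approximation by deterministic DNNFs, for other functions and under the uniform distribution.

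The exponent $1-1/k$ is familiar from $k$-party set disjointness under product distributions [4, 10]. In a network, however, consecutive edges share a vertex, so $\delta$ edges do not act as $\delta$ separate parties. Algorithm 1 and Lemma 5 show that they act as exactly $\lfloor(2\delta+1)/3\rfloor$ parties. These are the main new steps.

The hypothesis of Lemma 3 is a spread condition in the sense of Talagrand [14], and its use with Janson's inequality is standard. Theorem 5 transfers to leakage the known difficulty of counting distinct elements deterministically [2, 6].

## 8. CONCLUDING REMARKS

For fixed $\delta\ge3$, the margin of cut-based estimation can be lowered from $\Theta(n^{\delta-1})$, for the best disjoint cuts, to $O(n^{r-1})$. Polynomial-size DNNF certificates can gain at most a further polylogarithmic factor. In the worst case, the sampling phase of the hybrid method in [11] is therefore essential: with four hops, no such certificate may approve any nonempty circle, although a safe one exists.

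Our lower bounds concern cut certificates and few-pass algorithms with limited memory. They do not exclude accurate deterministic estimators of other kinds, and they do not contradict the good results reported in [11] for randomly assigned probabilities. Two questions remain open: whether the logarithmic factor in Theorem 3 is needed, and what the exact exponent is in the setting of Theorem 5.
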